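# The cost of parallel data encoding in variational quantum machine learning models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum model can repeat a Pauli encoding of its input in sequence or in parallel, and both arrangements have the same frequency spectrum. We ask how many parallel repetitions can replace $K$ sequential ones when the norm of the observable may not grow. For uniform error $\epsilon$, we show that the answer is $\Theta(K\min\{K,\log(1/\epsilon)\})$. In particular, every univariate sequential model is exactly a parallel model with $O(K^2)$ rotations. No other encoding Hamiltonian does better, since quadratically many distinct eigenvalues are needed. With two features the cost never saturates, and there is a two-qubit sequential model that no finite single-layer model reproduces.

---

A quantum model turns an input $x$ into a prediction by alternating trainable circuit blocks with gates that depend on $x$, and then measuring an observable $M$. Schuld, Sweke and Meyer [1] described such models as Fourier series whose frequencies are set by the encoding gates. Their central example is a Pauli rotation repeated $K$ times, either in sequence or in parallel. Both arrangements have the spectrum $\{-K,\dots,K\}$, and if $M$ is unrestricted they express the same functions.

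The scale of $M$ is a resource, however. It governs the number of shots needed for a prediction, and it cannot be adjusted at all when the output is meant to be a probability. Suppose that we require $\|M\|\le1$. How many parallel rotations does it then take to replace $K$ sequential ones? Is any finite number enough?

Let $R(K,\epsilon)$ be the least $r$ such that every model with $K$ sequential rotations is within uniform distance $\epsilon$ of a model with $r$ parallel rotations. We prove that
$$
R(K,\epsilon)=\Theta\big(K\min\{K,\log(1/\epsilon)\}\big),\qquad 0\le\epsilon\le\tfrac12 . \tag{1}
$$
Each further bit of accuracy costs of order $K$ rotations, until at order $K^2$ rotations the error vanishes altogether. The last statement is the hardest part of the paper, and it fails as soon as there are two features.

Several lines of work bear on this question. Quantum signal processing characterises the sequential models [2, 3], and Holzer and Turkalj [4] extended the equality of spectra to general layouts. Jerbi et al. [5] mapped circuits with $D$ encoding gates to single-layer models with $O(D\log(D/\epsilon))$ extra qubits, at the price of a factor $1+\epsilon$ in the observable norm. This cost diverges at $\epsilon=0$. Parallel strategies are optimal for covariant estimation and for discriminating two unitaries [6, 7], but not for general sets of unitaries [8]. Linden and de Wolf [9] found promise versions of phase estimation in which adaptivity saves a factor close to two. For noisy channels, adaptivity can be indispensable for perfect discrimination [10].

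The closest work is that of Aloy et al. [11] on the foundations of spin. Their "rotation boxes" and "quantum correlations" of spin $J$ coincide with our sequential and parallel classes for $2J$ rotations. In our notation, they proved that $R(K,0)=K$ for $K\le2$, that $R(K,0)>K$ for $K\ge3$, and that approximation becomes possible as $r\to\infty$. To our knowledge, neither a superlinear lower bound on $R(K,0)$ nor its finiteness for $K\ge3$ was known.

Section I sets up the two classes. Section II treats approximate simulation and proves the lower bounds. Section III presents the exact construction, whose proof occupies Appendices B and C, and Section IV draws consequences for model design.

## I. Quantum models as acceptance probabilities

As in Ref. [1], the trainable blocks are arbitrary unitaries, and ancillas are allowed. All observables have norm at most one. We can therefore write a model as $f=2p-1$, where $p$ is the probability that the effect $E=(I+M)/2$ accepts. Up to a change of basis and a global phase, the encoding gate $e^{-ix\sigma/2}$ is $\operatorname{diag}(1,z)$ with $z=e^{ix}$.

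We use two classical facts about trigonometric polynomials $g$ of degree at most $n$.

- *Bernstein's inequality:* $\|g'\|_\infty\le n\|g\|_\infty$.
- *The Fejér–Riesz theorem:* if $g\ge0$, then $g(x)=|P(e^{ix})|^2$ for a polynomial $P$ of degree at most $n$. For $g\ne0$, the roots of $P$ can be chosen all in the closed unit disc, or all outside the open unit disc. In the second case, the condition $P(0)>0$ makes $P$ unique.

We also write $u_n(z)=(1+z+\dots+z^{n-1})/n$.

Let $\mathcal T_K$ be the set of trigonometric polynomials of degree at most $K$ with values in $[0,1]$. It is exactly the set of acceptance probabilities of models with $K$ sequential rotations [2, 3]. To recall why every $p\in\mathcal T_K$ occurs, write $p=|P_1|^2$ and $1-p=|P_0|^2$. The vector $(P_0,P_1)$ has unit norm on the circle, so its coefficient vectors of degrees $0$ and $K$ are orthogonal. Rotating them onto multiples of $|0\rangle$ and $|1\rangle$ and applying $\operatorname{diag}(1,z^{-1})$ lowers the degree by one. Induction gives the circuit.

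For $r$ parallel rotations, decomposing the initial state by Hamming weight brings the encoded state to the form
$$
|\gamma(x)\rangle=\sum_{j=0}^r\gamma_je^{ijx}|j\rangle , \tag{2}
$$
and every unit vector $\gamma$ occurs. We call such a state, followed by any measurement, an *experiment of size $r$*. The acceptance probabilities of these experiments form a set $\mathcal P_r\subseteq\mathcal T_r$, which increases with $r$.

We can run several experiments on separate qubits and process their outcomes classically, using randomness if we wish. The result is again an experiment, and the sizes add. When we "use" an experiment only on a certain outcome, it is always run, and its result is ignored on the other outcomes.

## II. The price of accuracy

### A. Doubling the encoding succeeds half of the time

We begin with a variant of the probabilistic storage and retrieval of phase gates [12, 13].

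**Lemma 1.** *For $p\in\mathcal T_K$ there is an experiment of size $2K$ whose outcomes $1$, $0$ and "fail" have probabilities $p(x)/2$, $(1-p(x))/2$ and $1/2$.*

*Proof.* Take $P_b(z)=\sum_{j=0}^KP_{b,j}z^j$ as above, and let $\gamma$ be uniform on $\{0,\dots,2K-1\}$. For $b\in\{0,1\}$ and $0\le l<K$, define the Kraus operators $T_{b,l}=\sum_jP_{b,j}\langle j+l|$. For a vector $\xi$, put $\hat\xi(t)=\sum_j\xi_je^{-ijt}$. Extending the sum to all $l\in\mathbb Z$ and applying Parseval's identity gives
$$
\sum_{b,l}\|T_{b,l}\xi\|^2\le\int_0^{2\pi}\sum_b|P_b(e^{it})|^2|\hat\xi(t)|^2\frac{dt}{2\pi}=\|\xi\|^2 .
$$
The operators can thus be completed to a measurement by an outcome "fail". The outcome $(b,l)$ has probability $|P_b(e^{ix})|^2/(2K)$, and we report $b$. ∎

Now run $m$ copies, report the first success, and toss a fair coin if all copies fail. The resulting model is exactly $(1-2^{-m})f$. Hence
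$$
R(K,\epsilon)\le2K\lceil\log_2(1/\epsilon)\rceil . \tag{3}
$$

### B. Extrema of the target force zeros of the kernel

For the lower bounds we allow any finite-dimensional single-layer model
$$
\tilde f(x)=\langle\Gamma|e^{ixH}Me^{-ixH}|\Gamma\rangle . \tag{4}
$$
The *width* of $H$ is the difference of its extreme eigenvalues, so $r$ parallel rotations have width $r$. The kernel of the model is $h(t)=|\langle\Gamma|e^{-itH}|\Gamma\rangle|^2$.

The trace distance between pure states gives $|\tilde f(a)-\tilde f(b)|\le2\sqrt{1-h(b-a)}$. If $\tilde f$ is within $\epsilon$ of $f$, it follows that
$$
f(a)=1,\quad f(b)=-1\qquad\Longrightarrow\qquad h(b-a)\le2\epsilon . \tag{5}
$$
A target of degree $K$ can have of order $K$ maxima and minima, and these can have of order $K^2$ differences. This is the source of the quadratic cost. The next two lemmas, proved in Appendix A, make it quantitative. The second is in the spirit of the polynomial method for small errors [14].

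**Lemma 2.** *Let $X_+$ and $X_-$ be disjoint finite sets such that the points of $X_+\cup X_-$ are pairwise at least $54/K$ apart modulo $2\pi$. Then some model with $K$ sequential rotations equals $\pm1$ on $X_\pm$.*

**Lemma 3.** *Let $m\ge1$ and $\delta>0$. If $h(\delta(1+j/m))\le2\cdot44^{-m}$ for $j=0,\dots,m-1$, then $H$ has width at least $m/(11\delta)$.*

Put $\delta=54/K$ and $m=\lfloor\min\{K/26,\log_{44}(1/\epsilon)\}\rfloor$. If $m\ge1$, take
$$
X_+=\{3j\delta:0\le j<m\},\qquad X_-=\{3j\delta+\delta(1+j/m):0\le j<m\}.
$$
Since $3m\delta<2\pi$, Lemma 2 supplies a target. By (5) and Lemma 3, approximating it requires width at least $mK/594$.

In addition, a function within $1/2$ of $\cos Kx$ changes sign at least $2K$ times per period, which requires $r\ge K$. Together these give
$$
R(K,\epsilon)\ge\max\{K,\ mK/594\}, \tag{6}
$$
which is the lower bound in (1).

### C. No Hamiltonian avoids the quadratic cost

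A Hamiltonian with only $O(\sqrt K)$ well-placed eigenvalues already has all of $1,\dots,K$ among its frequencies. One might hope that such a Hamiltonian, perhaps of enormous width, keeps the dimension of an exact simulation small. It does not.

**Proposition 1.** *For $K\ge36$ there is a model $f$ with $K$ sequential rotations such that, in every model (4) that agrees with $f$ on an interval, $H$ has more than $(\lfloor K/18\rfloor-1)^2$ distinct eigenvalues.*

*Proof.* Let $q=\lfloor K/18\rfloor$ and $n=q-1$. For a large multiple $J$ of $q$, put $\theta=2\pi/q+\pi/(qJ)$ and
$$
X_+=\{-j\theta:0\le j<n\},\qquad X_-=\{(J+ln)\theta:0\le l<n\}.
$$
As $J\to\infty$, these points converge modulo $2\pi$ to $-2\pi j/q$ and $\pi/q-2\pi l/q$. For large $J$ they are therefore at least $3/q\ge54/K$ apart. Take $f$ from Lemma 2.

By analyticity, agreement on an interval implies agreement on $\mathbb R$. Let $w_\lambda$ be the weight of $\Gamma$ in the eigenspace of the eigenvalue $\lambda$. Then (5) gives
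$$
\sum_\lambda w_\lambda\big(e^{-i\theta\lambda}\big)^j=0\qquad\text{for }J\le j<J+n^2 .
$$
Merge the terms with equal $e^{-i\theta\lambda}$. If at most $n^2$ terms remained, the Vandermonde determinant would force all merged weights to vanish. But they sum to one. ∎

### D. Two features cannot be parallelised exactly

For $N$ features, a single-layer model uses the encoding $e^{-ix_1H_1}\otimes\dots\otimes e^{-ix_NH_N}$.

**Proposition 2.** *Fix $N\ge2$, and let $K\ge2$ and $0<\epsilon\le1/2$. Simulating all sequential models with $K$ rotations per feature to error $\epsilon$ takes $\Theta(K\log(1/\epsilon))$ parallel rotations per feature. One of these models, on two qubits, is not equal to any finite-dimensional single-layer model.*

*Proof.* Up to a phase, a sequential circuit prepares a vector-valued polynomial $v$ of degree at most $K$ in each variable. The proof of Lemma 1 applies to $P_1=E^{1/2}v$ and $P_0=(I-E)^{1/2}v$, with multi-indices $j$ and $l$. It uses $2K$ rotations per feature and succeeds with probability $2^{-N}$. Repetition gives the upper bound.

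For the lower bound, let $q=\lfloor K/2\rfloor$ and $U=e^{-iqx_1\sigma_z/2}e^{-iqx_2\sigma_x/2}$. Apply $U^2$ to one half of a Bell state, and accept if the pair is found in that Bell state again. Then
$$
p(x_1,x_2)=\big|\tfrac12\operatorname{tr}U^2\big|^2=\Big(2\cos^2\frac{qx_1}2\cos^2\frac{qx_2}2-1\Big)^2 . \tag{7}
$$
Put $\delta=\pi/(2q)$. We have $p(2\delta,x_2)=1$ for all $x_2$, and for every $x_1\in[0,\delta]$ there is an $x_2$ with $p(x_1,x_2)=0$. By (5), the kernel associated with $H_1$ is at most $2\epsilon$ on all of $[\delta,2\delta]$.

Lemma 3 now shows that $H_1$ has width at least $m/(11\delta)$ whenever $\epsilon\le44^{-m}$. For $\epsilon=0$ this excludes every finite width. For $0<\epsilon\le1/44$ it is the claimed bound, and larger $\epsilon$ is covered by the target $\cos Kx_1$. ∎

## III. Univariate models can be parallelised exactly

The construction of Section II A always leaves a small probability of failure, and Proposition 2 shows that this can be unavoidable. For one feature it can be removed.

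**Theorem.** *There is an absolute constant $C$ such that $\mathcal T_K\subseteq\mathcal P_{CK^2}$ for all $K\ge1$. Consequently, Eq. (1) holds with absolute implied constants.*

The second statement follows from the first together with (3) and (6). We outline the proof of the first here and give it in full in the appendices.

It is enough to find a very crude simulation, in which neither outcome is more than $2^{O(K)}$ times as likely as it should be. Lemma 1 lets us call on this simulation with probability only $2^{-O(K)}$, and a second use of Lemma 1 cancels the bias it introduces.

The crude simulation must still never accept at a zero of $p$ and never reject at a zero of $1-p$. It must respect near-zeros as well. We start from a rough estimate of $x$, which gives a tentative answer. We then run one test for each of the at most $K$ places where that answer is forbidden or nearly so, and reverse the answer if a test fires. A test must fire with certainty at its own location, but must stay silent wherever the reversed answer is forbidden. The main technical step is that such a test costs only $O(K)$ rotations.

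**Lemma 4.** *There is an absolute integer constant $C_1\ge1$ with the following property. If $g\in\mathcal T_K$ and $g(y)\ge1/2$, then some $\tau\in\mathcal P_{C_1K}$ satisfies $\tau(y)=1$ and $\tau\le C_1g$ everywhere.*

At most $2K$ tests of size $O(K)$ then give the quadratic bound. Lemma 4 amounts to finding a polynomial with non-negative coefficients that is dominated on the circle by a given polynomial. Multiples with non-negative coefficients go back to Poincaré [15]. What we need is a degree bound that stays linear however the roots cluster.

## IV. Implications for model design

*1.* Equal spectra conceal a difference in expressivity that depends on the precision. At fixed precision, parallel encoding loses only a constant factor. The quadratic cost is reached at exponentially small error.

*2.* The same law governs the observable norm. An exact parallel representation with $\|M\|\le1+\epsilon$ takes $\Theta(K\min\{K,\log(1/\epsilon)\})$ rotations in the worst case. Indeed, our constructions return exact multiples of $f$, and dividing a model by $1+\epsilon$ changes it by at most $\epsilon$.

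*3.* If the encoding Hamiltonian may be chosen freely, exact single-layer simulation takes $2\log_2K+O(1)$ qubits. Proposition 1 gives the lower bound, and rotations with weights $1,2,4,\dots$ realise the state (2).

*4.* The block before the encoding matters. The universality proof of Ref. [1] fixes the initial state and adjusts only the observable. With a bounded observable, no fixed pair $(H,\Gamma)$ represents even $\mathcal T_2$ exactly. For $q=1$, all slices $p(\cdot,x_2)$ of (7) lie in $\mathcal T_2$, and together they force the kernel to vanish on an interval.

*5.* In the language of Ref. [11], every two-outcome rotation box of spin $J$ is exactly a quantum correlation of spin $O(J^2)$, and this order is optimal.

## V. Conclusion

We have determined, up to constant factors, how many parallel Pauli encodings replace a given number of sequential ones at every precision. For one feature the cost saturates at the square of that number. For two or more features it grows without bound as the error decreases.

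Our constants are large and have not been optimised, so it is natural to ask whether $R(K,0)/K^2$ converges. We have also treated only a single expectation value. Do $O(K^2)$ rotations suffice to reproduce a whole output distribution, however many outcomes it has? Finally, we have counted encoding gates alone, and have not determined how shallow the trainable blocks of an exact simulation can be.

## Appendix A: Interpolation and extrapolation

*Proof of Lemma 2.* Let $\delta=54/K$, $n=\lceil K/3\rceil$ and $F(t)=|u_n(e^{it})|^2$. Then $0\le F\le F(0)=1$, and $F(t)\le\pi^2/(nt)^2$ for $|t|\le\pi$.

Call the points of $X_+\cup X_-$ nodes $x_j$. Fix $x$ and omit one node nearest to it. The $l$-th remaining node on either side is at distance at least $(l-\frac12)\delta$ from $x$. Summing over the remaining nodes gives
$$
{\sum_j}'F(x-x_j)\le\frac{2\pi^2}{(n\delta)^2}\sum_{l\ge1}\frac1{(l-\frac12)^2}\le\frac{\pi^4}{324}<\frac13 .
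$$
By the Neumann series, the matrix $[F(x_j-x_l)]$ has an inverse of norm at most $3/2$ on $\ell^\infty$. There are thus real $\alpha_j$ with $|\alpha_j|\le3/4$ such that $g=\sum_j\alpha_jF(\cdot-x_j)$ equals $\pm1/2$ on $X_\pm$. Moreover, $|g|\le\frac34\cdot\frac43=1$.

The function $f=3g-4g^3$ has degree at most $3(n-1)\le K$, is bounded by one, and equals $\pm1$ on $X_\pm$. ∎

*Proof of Lemma 3.* Let $r$ be the width. The kernel is a convex combination of cosines of frequency at most $r$, so $h(0)=1$ and $|h^{(m)}|\le r^m$. The Lagrange polynomials $\ell_j$ of the nodes $\delta(1+j/m)$ satisfy
$$
\sum_j|\ell_j(0)|\le\sum_j\frac{(2m)^{m-1}}{j!\,(m-1-j)!}=\frac{(4m)^{m-1}}{(m-1)!}\le11^m .
$$
The interpolation formula with remainder, evaluated at zero, gives
$$
1\le11^m\cdot2\cdot44^{-m}+\frac{(2\delta r)^m}{m!}\le\frac12+\Big(\frac{2e\delta r}m\Big)^m .
$$
Hence $r\ge m/(4e\delta)\ge m/(11\delta)$. ∎

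## Appendix B: Proof of the parallelisation theorem

We prove that $\mathcal T_K\subseteq\mathcal P_{CK^2}$, using Lemma 4. Constant functions are trivial, so let $p\in\mathcal T_K$ be non-constant.

**Step 1: A crude simulation suffices.** Suppose that $\tilde p\in\mathcal P_s$ satisfies, for an integer $m\ge1$,
$$
\tilde p\le2^mp,\qquad1-\tilde p\le2^m(1-p). \tag{B1}
$$
We remove its bias by mixing in a residual, an idea familiar from Bernoulli factories [16]. Run $m$ copies of Lemma 1 for $p$, and use $\tilde p$ if all of them fail. This realises
$$
p^{\rm a}=(1-2^{-m})p+2^{-m}\tilde p\ \in\ \mathcal P_{s+2mK}.
$$
Let $p^{\rm b}=2p-p^{\rm a}$. By (B1),
$$
p^{\rm b}=(1+2^{-m})p-2^{-m}\tilde p\ge0,\qquad1-p^{\rm b}=(1+2^{-m})(1-p)-2^{-m}(1-\tilde p)\ge0 .
$$
Thus $p^{\rm b}\in\mathcal T_{\max\{s,K\}}$. Apply Lemma 1 to $p^{\rm b}$, and use $p^{\rm a}$ on failure. The acceptance probability is $(p^{\rm a}+p^{\rm b})/2=p$, and the size is $s+2mK+2\max\{s,K\}$.

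It remains to achieve (B1) with $s=O(K^2)$ and $m=O(K)$.

**Step 2: One test per root.** Write $p_1=p$, $p_0=1-p$ and $p_b(x)=|P_b(z)|^2$, where $z=e^{ix}$ and all roots of $P_b$ lie in the closed unit disc. Let $Z_b$ be the multiset of these roots, so $|Z_b|\le K$. Bernstein's inequality and the maximum principle give $|P_b'|\le K$ on the disc. Put $D=3C_1K$.

We assign to each $a\in Z_b$ a test with firing probability $\tau_{b,a}\in\mathcal P_{C_1K}$ such that
$$
\tau_{b,a}\le C_1p_{1-b},\qquad1-\tau_{b,a}(x)\le\min\{1,D|z-a|\}^2 . \tag{B2}
$$
If $|a|<1-1/(2K)$, then $D|z-a|\ge1$, and we take $\tau_{b,a}=0$.

Otherwise, write $a=|a|e^{iy}$. Then $|P_b(e^{iy})|\le K(1-|a|)\le1/2$, so $p_{1-b}(y)\ge3/4$. Take $\tau_{b,a}$ from Lemma 4 with $g=p_{1-b}$. The distance $d$ between $x$ and $y$ modulo $2\pi$ satisfies
$$
d\le\tfrac\pi2|z-e^{iy}|\le\tfrac\pi2\big(|z-a|+1-|a|\big)\le\pi|z-a| .
$$
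Since $\tau_{b,a}$ attains its maximum $1$ at $y$, Taylor's theorem and Bernstein's inequality give $1-\tau_{b,a}(x)\le\frac12(C_1Kd)^2\le D^2|z-a|^2$. This proves (B2).

For any $w$ on the unit circle, the triangle inequality gives
$$
|w-a|\min\{1,D|z-a|\}\le|z-a|\,(1+D|z-w|).
$$
Squaring and multiplying over the roots, we obtain
$$
|P_b(w)|^2\prod_{a\in Z_b}\big(1-\tau_{b,a}(x)\big)\le p_b(x)\,(1+D|z-w|)^{2K}. \tag{B3}
$$

**Step 3: A rough estimate of the input.** Write $u_D(z)^K=\sum_{j<KD}c_jz^j$. The coefficients sum to one, so $KD\|c\|_2^2\ge1$. Prepare the state (2) with $\gamma=c/\|c\|_2$, and measure in the Fourier basis of $\mathbb C^{KD}$. The outcome is a $KD$-th root of unity $w$, with
$$
\Pr(w)=\frac{|u_D(z\bar w)|^{2K}}{KD\|c\|_2^2}\le|u_D(z\bar w)|^{2K}.
$$
We have $|u_D(z\bar w)|\le1$ and $D|z-w|\,|u_D(z\bar w)|=|1-(z\bar w)^D|\le2$. Therefore
$$
\mathbb E\,(1+D|z-w|)^{2K}\le KD\cdot9^K . \tag{B4}
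$$

**Step 4: The crude simulation.** Run the estimate and all tests on separate qubits. The total size is $s\le KD+2C_1K^2=5C_1K^2$. Draw a tentative answer $b$ with probability $|P_b(w)|^2$. Output $b$ if no test belonging to $Z_b$ fires, and output $1-b$ otherwise.

An output $b$ arises either by keeping the tentative answer $b$ or by reversing the tentative answer $1-b$. By independence, (B3) and (B4), the first event has probability at most $KD\,9^Kp_b(x)$. By (B2) and the union bound, the second has probability at most $KC_1p_b(x)$. Hence (B1) holds with $m=\lceil\log_2(KD\,9^K+KC_1)\rceil=O(K)$. ∎

## Appendix C: Construction of the tests

We now prove Lemma 4. The sets $\mathcal P_r$ are invariant under translation, so we may take $y=0$.

**Step 1: Reduction to a polynomial problem.** The function $g_1=1-(1-g/g(0))^2$ takes values in $[0,1]$, equals $1$ at zero, and is at most $4g$. Put $n=4K$ and factor
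$$
g_1(x)g_1(-x)=|Q(e^{ix})|^2,\qquad Q(z)=\sum_{l=0}^nQ_lz^l ,
$$
where $Q$ has no roots in the open disc and $Q(0)>0$. The left side is even, so uniqueness makes the coefficients real. Then $Q>0$ on $[0,1)$, which gives $Q(1)=1$. On the circle, $|Q|^2\le\min\{1,4g\}$.

We will find an absolute integer constant $L$ and a polynomial $k$ with non-negative coefficients $k_j$ such that
$$
k(1)=1,\qquad\deg k\le2Ln,\qquad|k|\le4L|Q|\ \text{ on the circle}. \tag{C1}
$$
Given $k$, take $\gamma_j=\sqrt{k_j}$ and $E=|\gamma(0)\rangle\langle\gamma(0)|$. Then $\tau(x)=|k(e^{ix})|^2$ proves the lemma with $C_1=64L^2$.

To build $k$, we first find a slowly varying function on a half-line whose convolution with the coefficients of $Q$ is non-negative. We then join the result to its mirror image.

**Step 2: A smoothing adapted to $Q$.** Define a positive measure on $(0,\infty)$ by $d\mu(s)=-\frac2\pi\log|Q(e^{is})|\,ds$. Since $Q$ is a polynomial without roots in the open disc, $\log|Q|$ is the Poisson integral of its boundary values. The Poisson kernel of the disc is the periodisation of that of the half-plane, so
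$$
Q(e^{-\zeta})=\exp\Big(-\int\psi_s(\zeta)\,d\mu(s)\Big),\qquad\psi_s(\zeta)=\frac12\Big(\frac1{\zeta+is}+\frac1{\zeta-is}\Big).
$$
This holds for $\zeta>0$, and hence for $\operatorname{Re}\zeta>0$ by analytic continuation. Take logarithms, divide by $\zeta$ and let $\zeta\downarrow0$. Monotone convergence and Bernstein's inequality give
$$
\int s^{-2}\,d\mu(s)=Q'(1)\le n . \tag{C2}
$$

Let $Y$ be the sum of the points of a Poisson process on $(0,\infty)$ with intensity $v\mapsto40\int e^{-sv}d\mu(s)$. Campbell's formulas give
$$
\mathbb EY=40\int s^{-2}d\mu\le40n,\qquad\mathbb Ee^{-\zeta Y}=\exp\int\Big(\frac{40}{s+\zeta}-\frac{40}s\Big)d\mu(s).
$$
For an integer $\beta\ge2$, define
$$
G(v)=\mathbb E\,(v-Y)_+^{\beta-1},\qquad\kappa(v)=\sum_lQ_l\,G(v-l).
$$

**Step 3: For a large absolute constant $\beta$, we have $\kappa\ge0$.** We use a saddle-point argument in the manner of Hayman [17], with estimates that are uniform in $Q$. The function $\kappa$ is continuous, grows at most polynomially, and vanishes for $v\le0$. Its Laplace transform is $(\beta-1)!\,e^{\phi(\zeta)}$, where
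$$
\phi(\zeta)=-\beta\log\zeta+\int\Big(\frac{40}{s+\zeta}-\frac{40}s-\psi_s(\zeta)\Big)d\mu(s).
$$
Since $|e^{\phi(\zeta)}|\le|\zeta|^{-\beta}$, the transform can be inverted along any line $\operatorname{Re}\zeta=\eta>0$.

Fix $v>0$. The real function $\phi(\eta)+v\eta$ tends to $+\infty$ as $\eta\downarrow0$. It also does so as $\eta\to\infty$, because $\phi(\eta)=o(\eta)$ by (C2) and dominated convergence. Choose $\eta$ to be a minimiser, and put
$$
\Phi(t)=\phi(\eta+it)-\phi(\eta)+ivt .
$$
Then $\Phi(0)=\Phi'(0)=0$, the number $\Phi''(0)$ is real, and $\kappa(v)$ is a positive multiple of $\operatorname{Re}\int_{\mathbb R}e^{\Phi(t)}dt$. Write
$$
\rho=s+\eta,\qquad\sigma^2=\frac\beta{\eta^2}+\int\rho^{-3}d\mu(s),\qquad\omega=\sigma\eta\ge\sqrt\beta .
$$

*Near the saddle.* For $|t|\le\rho/5$ we have $|\eta+it\pm is|\ge\rho/\sqrt2-\rho/5\ge\rho/2$. Thus
$$
|\psi_s^{(l)}(\eta+it)|\le l!\,(2/\rho)^{l+1}. \tag{C3}
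$$
For $|t|\le\eta/5$, it follows that $|\Phi''|\le96\sigma^2$ and $|\Phi'''|\le336\sigma^2/\eta$. On this range Taylor's theorem gives
$$
|\Phi(t)|\le48\sigma^2t^2,\qquad|\operatorname{Im}\Phi(t)|\le56\,|\sigma t|^3/\omega . \tag{C4}
$$

*Decay along the line.* Let
$$
\Delta_s(t)=\frac1\rho-\operatorname{Re}\frac1{\rho+it}=\frac{t^2}{\rho(\rho^2+t^2)} .
$$
We claim that
$$
\psi_s(\eta)-\operatorname{Re}\psi_s(\eta+it)\le37\,\Delta_s(t)\qquad\text{for all }t.
$$
For $|t|\le\rho/5$, the left side is at most $8t^2/\rho^3$ by (C3), because the linear Taylor term is imaginary. On the same range, $\Delta_s(t)\ge\frac{25}{26}t^2/\rho^3$. For $|t|\ge\rho/5$, the left side is at most $\psi_s(\eta)\le\sqrt2/\rho$, because $\operatorname{Re}\psi_s\ge0$. There we have $\Delta_s(t)\ge1/(26\rho)$. This proves the claim.

As $40-37\ge1$, we conclude that
$$
-\operatorname{Re}\Phi(t)\ge\Lambda(t):=\frac\beta2\log\Big(1+\frac{t^2}{\eta^2}\Big)+\int\Delta_s(t)\,d\mu(s).
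$$
For $|t|\le\eta$ we have $\Lambda(t)\ge\sigma^2t^2/4$. For $|t|\ge\eta$, the monotonicity of $\Delta_s$ in $|t|$ gives
$$
\Lambda(t)\ge\Lambda(\eta)+\frac\beta2\log\frac{1+t^2/\eta^2}2\ge\frac{\omega^2}4+\log\frac{t^2}{2\eta^2}.
$$

*The sign of the integral.* Assume $\beta\ge56^2$, and let $T=(\omega/56)^{1/3}$, so that $T\le\omega/5$. Substitute $\xi=\sigma t$. By (C4), $|\operatorname{Im}\Phi|\le1$ for $|\xi|\le T$. Splitting the integral at $|\xi|=T$ and $|\xi|=\omega$ gives
$$
\sigma\operatorname{Re}\int_{\mathbb R}e^{\Phi(t)}dt\ \ge\ \cos(1)\int_{|\xi|\le T}e^{-48\xi^2}d\xi-\int_{|\xi|>T}e^{-\xi^2/4}d\xi-4\omega e^{-\omega^2/4}.
$$
The right side depends only on $\omega$ and has a positive limit as $\omega\to\infty$. Since $\omega\ge\sqrt\beta$, one absolute choice of $\beta$ makes it positive for all $Q$ and all $v>0$. We fix this $\beta$.

**Step 4: Joining two half-lines.** Let $V=Qu_n=\sum_{l=0}^{2n-1}V_lz^l$. It has real coefficients, $V(1)=1$, and $|V|\le|Q|$ on the circle. Parseval's identity and $|Q|\le1$ give $\sum_lV_l^2\le1/n$, so $\sum_l|V_l|\le2$ by the Cauchy–Schwarz inequality.

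The function $G$ is non-decreasing, and Jensen's inequality gives
$$
(v-40n)^{\beta-1}\le G(v)\le v^{\beta-1}\qquad\text{for }v\ge40n .
$$
We can therefore fix an absolute integer $L\ge100$ such that the numbers $G_j=G(Ln+j)/(Ln)^{\beta-1}$ satisfy $|G_j-1|\le1/20$ for $|j|\le24n$. By Step 3, $\sum_lV_lG_{j-l}\ge0$ for all $j$, since this sum is a positive combination of values of $\kappa$.

Let $\chi_j$ equal $1$ for $j\le-20n$, equal $0$ for $j\ge20n$, and be linear in between. Then $\chi_j+\chi_{-j}=1$. Define
$$
a_j=\sum_lV_l\,G_{j-l}\,\chi_{j-l}.
$$
This sequence has three properties:

- It vanishes for $j\le-Ln$ and for $j\ge22n$.
- It is non-negative for $j\le-20n$, where the cutoff has no effect.
- For $|j|\le22n$ we have $|G_{j-l}\chi_{j-l}-\chi_j|\le\frac1{20}+\frac1{20}$ for every $0\le l<2n$, and hence $|a_j-\chi_j|\le1/5$.

Consequently $b_j=a_j+a_{-j}$ is non-negative for all $j$, is supported on $|j|\le Ln$, and is at least $3/5$ for $|j|\le22n$. In particular, $\sum_jb_j\ge n$. On the circle,
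$$
\Big|\sum_jb_jz^j\Big|\le2|V(z)|\sum_jG_j\chi_j\le2|Q(z)|\cdot\tfrac{21}{20}(L+20)n\le4Ln\,|Q(z)| .
$$
The polynomial $k(z)=z^{Ln}\sum_jb_jz^j\big/\sum_jb_j$ therefore satisfies (C1). This proves Lemma 4 and completes the proof of the theorem. ∎
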